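\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Identifying Conditional Causal Effects in MPDAGs\\ from Arbitrary Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a collection of experiments determines a conditional causal effect, if the causal graph is known only through a maximally oriented partially directed acyclic graph (MPDAG). The experiments may have any targets, observational data may be missing, and faithfulness is not assumed. We give three results: a necessary and sufficient graphical criterion that can be checked in polynomial time, an algorithm that recovers every identifiable effect, and a proof that some identifiable effects have no differentiable formula and hence no do calculus derivation. Whenever the criterion holds, the log effect is a Lipschitz function of the log densities of the data. The criterion includes as special cases the observational problem solved by LaPlante and Perkovi\'c and the transportability problem solved by Teh.
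\end{abstract}

\section{Introduction}\label{sec:intro}

An investigator who wants the effect of a treatment within a subgroup often cannot randomize that treatment, but has records of other experiments on the same system. For example, how does silencing one gene change the expression of another among cells in a given state, when only other genes have been silenced so far? If the experiments in hand do not settle the question, which further ones would?

We study these questions when every variable is recorded but some edge directions are unknown. What is known about the causal directed acyclic graph (DAG) is summarized by an MPDAG, which describes a Markov equivalence class narrowed by background knowledge \citep{meek1995a}.

For a fully known graph, identification from arbitrary experiments is understood, even with latent variables \citep{lee2019,kivva2023} and with experiments from other populations \citep{lee2020}. For an MPDAG and observational data, \citet{perkovic2020} characterizes the identifiable unconditional effects. \citet{laplante2025} extend this to conditional effects with a sound and complete algorithm, \texttt{CIDM}.

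The usual way to bring experiments into the MPDAG setting is to spend them on orienting edges. An experiment \emph{cuts} an edge if it intervenes on exactly one endpoint, and cut edges are directed in the interventional essential graph of \citet{hauser2012}. The work closest to ours, by \citet{teh2026}, starts from this point. It characterizes the conditional effects that can be transported from several populations, and tests its conditions on polynomially many DAGs. It assumes that each source population supplies its observational density and that \emph{every cut edge is already directed}. Obtaining these directions takes a faithfulness assumption, and in general they cannot be recovered (Example~\ref{ex:orient}). The directions are also unknown until the experiments have been run, so this route does not directly tell us whether a planned design will succeed.

We remove both assumptions. Our main result (Theorem~\ref{thm:main}) characterizes identifiability from any list of intervention targets. In a single population, and for any MPDAG, it says the following: no \emph{critical node} may belong to every target, and each \emph{critical edge} must be cut. Both notions are read from the MPDAG and the query alone. The theorem also allows several populations, under the condition on population differences used by \citet{teh2026}, and it bounds the error in the effect by the error in the data. Our second result (Theorem~\ref{thm:alg}) computes each identifiable effect by an algorithm that branches on the data. Our third (Theorem~\ref{thm:formula}) shows that no single differentiable formula can replace the branching.

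Several of our tools are borrowed. Covered edge reversals come from \citet{chickering1995}, sink removal from \citet{dor1992}, and the test for whether a mechanism matters from \citet{shachter1998}. \citet{teh2026} combines covered edge reversals with that test, as we do. The role of cut edges in learning a whole graph is known from \citet{kocaoglu2017} and \citet{choo2022}. The main new step is a way to reverse a cut edge of unknown direction without changing the data or the effect (Lemma~\ref{lem:step}).

Section~\ref{sec:prelims} fixes the setting. Sections~\ref{sec:crit}--\ref{sec:do} give the three results in turn, and Section~\ref{sec:disc} discusses their limits. The appendices contain the proofs that are only sketched in the text.

\section{Preliminaries}\label{sec:prelims}

\textbf{Graphs and Paths.}
We write $\Pa(W,\G)$ for the nodes with a directed edge into $W$, and $\G_{\mb S}$ for the subgraph induced by $\mb S$. In a DAG $\D$, the set $\An(\mb S,\D)$ consists of $\mb S$ and its ancestors, and $\mb S$ is \emph{ancestral} if $\An(\mb S,\D)=\mb S$. A \emph{sink} is a node without children. An edge $A\to B$ is \emph{covered} in $\D$ if $\Pa(B,\D)=\Pa(A,\D)\cup\{A\}$. We call $A$ a \emph{possible parent} of $B$ in $\G$ if $\G$ contains $A\to B$ or $A-B$. A path $\langle W_0,\dots,W_k\rangle$, $k\ge0$, is \emph{possibly causal} if $\G$ has no edge $W_i\gets W_l$ with $i<l$ \citep{perkovic2017}.

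\textbf{MPDAGs.}
Throughout, $\G$ is an MPDAG on the node set $\mb V$. The class $[\G]$ consists of the DAGs that contain the directed edges of $\G$ and have the same adjacencies and unshielded colliders as $\G$. It is nonempty, and an edge is undirected in $\G$ exactly when both of its orientations occur in $[\G]$ \citep{meek1995a}.

\textbf{Kernels and Positivity.}
Each variable takes values in a fixed $\sigma$-finite measure space that can be split into two sets of positive measure. A \emph{kernel} for $W$ in $\D$ is a strictly positive conditional density of $W$ given $\Pa(W,\D)$. A kernel may ignore some of these parents. Equalities and bounds between functions hold almost everywhere, and $\|\cdot\|$ is the essential supremum norm.

\textbf{Studies and Models.}
There are $m\ge1$ \emph{studies}. Study $j$ intervenes on a known \emph{target} $\mb I_j\subseteq\mb V$, at all values of $\mb I_j$, and records the other variables. An empty target gives an observational study. To allow several populations, study $j$ attaches a known label $\lambda_j(W)$ to each node, naming the version of the mechanism of $W$ in its population. Label $0$ is the version in the population of interest. We write
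\[
J(W)=\{j:\lambda_j(W)=0\}.
\]
The case of \emph{one population} is the case in which all labels are $0$.

A \emph{model} $M$ is a DAG $\D\in[\G]$ together with a kernel $q^\ell_W$ in $\D$ for each node $W$ and each label $\ell$ that is $0$ or occurs at $W$. The \emph{data} of $M$ are the interventional densities
\begin{equation}\label{eq:data}
g_j(\mb v)=\prod_{W\notin\mb I_j}q_W^{\lambda_j(W)},\qquad j=1,\dots,m.
\end{equation}
Study $j$ \emph{cuts} an edge if $\mb I_j$ contains exactly one of its endpoints.

\textbf{Population Differences.}
As in \citet[Definition 3]{teh2026}, we require an edge to be directed if two source populations share the mechanism at one endpoint but not at the other.

\begin{assumption}\label{ass}
If $A-B$ is undirected in $\G$, then for all studies $j$ and $k$ we have $\lambda_j(A)=\lambda_k(A)$ if and only if $\lambda_j(B)=\lambda_k(B)$.
\end{assumption}

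The assumption holds automatically in one population. It places no restriction on the targets.

\textbf{Identifiability.}
Fix pairwise disjoint sets $\mb X,\mb Y,\mb Z$ with $\mb Y\ne\emptyset$, and let $\mb O$ be the remaining nodes. The \emph{effect} in model $M$ is
\begin{equation}\label{eq:effect}
f_M(\mb y\mid do(\mb x),\mb z)=
\frac{\int\prod_{W\notin\mb X}q^0_W\dd\mb o}{\iint\prod_{W\notin\mb X}q^0_W\dd\mb o\dd\mb y}.
\end{equation}
It is \emph{identifiable} if any two models with the same data have the same effect. We compare the data and the effects of two models by
\begin{align*}
d(M,M')&=\max_j\|\log g_j-\log g'_j\|,\\
e(M,M')&=\|\log f_M(\mb y\mid do(\mb x),\mb z)-\log f_{M'}(\mb y\mid do(\mb x),\mb z)\|.
\end{align*}

\section{Identifiability Criterion}\label{sec:crit}

This section defines the parts of $\G$ that matter to the effect and states the criterion. Special cases and examples follow.

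\subsection{Critical Nodes and Arcs}

The graphs $\D_{\mb V\setminus\mb X}$, $\D\in[\G]$, have the same adjacencies and unshielded colliders, and hence the same d-separations. Let $\mb U$ consist of $\mb Y$ and every node of $\mb O$ that is d-connected to $\mb Y$ given $\mb Z$ in these graphs.

\begin{definition}[Critical Node]
A node $B$ is \emph{critical} if either of the following holds.
\begin{enumerate}[label=(N\arabic*),nosep]
\item $B\in\mb U$, and $\G$ has a possibly causal path from $B$ to $\mb Y\cup\mb Z$ with no node in $\mb X$.
\item $B\in\mb Z$, and $B$ has a possible parent in $\mb U$.
\end{enumerate}
\end{definition}

\begin{definition}[Critical Arc]
An \emph{arc} is an ordered pair $(A,B)$ such that $A-B$ is undirected in $\G$. It is \emph{critical} if either of the following holds.
\begin{enumerate}[label=(A\arabic*),nosep]
\item $B\in\mb U$, and $\G$ has a possibly causal path that begins $A-B$, ends in $\mb Y\cup\mb Z$ (possibly at $B$), and has no node in $\mb X$ except possibly $A$.
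\item $B\in\mb Z$, and $\mb U$ contains $A$ or a common possible parent of $A$ and $B$.
\end{enumerate}
\end{definition}

Informally, $B$ is critical if its mechanism matters to the effect in some DAG of $[\G]$. The arc $(A,B)$ is critical if this happens in a DAG where $A\to B$ is covered.

\subsection{The Criterion}

\begin{theorem}[Identifiability Criterion]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $u$ be the number of undirected edges of $\G$ that are cut by some study. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The conditional effect of $\mb X$ on $\mb Y$ given $\mb Z$ is identifiable.
\item Both of these conditions hold.
\begin{enumerate}[label=(\roman*)]
\item For each critical node $B$, some study $j\in J(B)$ has $B\notin\mb I_j$.
\item For each critical arc $(A,B)$ with $A\in\mb X$ or $J(A)\ne J(B)$, some study in $J(B)$ cuts the edge $A-B$.
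\end{enumerate}
\item All models $M,M^*$ satisfy $e(M,M^*)\le(4|\mb V|+2)\,5^{u}\,d(M,M^*)$.
\end{enumerate}
Condition (b) can be checked in time polynomial in $|\mb V|$ and $m$.
\end{theorem}

\begin{proof}[Proof Sketch]
Appendix~\ref{app:crit} gives the full proof. If (i) fails, we alter a kernel that no study sees. If (ii) fails, we reverse a covered edge by Bayes' rule. In both cases the data stay fixed and the effect changes.

Now assume (b), and take two models with the same data. We turn the first DAG into the second by covered edge reversals, always reversing an edge $R\to T$ whose tail is a sink of the unfinished part of the second DAG. If the edge is not cut, Bayes' rule preserves the data, and (ii) ensures that it preserves the effect. If the edge is cut, the second model shows that some $g_j$, or some ratio $g_j/g_k$, is free of $r$ once the finished part is integrated out. We prove that dependence on $r$ cannot cancel between kernels in such an expression. So at this moment the kernel of $T$ ignores $R$, unless it is absent from the data altogether, and the reversal costs nothing. Tracking errors through these steps gives (c).
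\end{proof}

\subsection{Special Cases}

Call $X-B$ a \emph{critical edge} if $X\in\mb X$ and $(X,B)$ is a critical arc. In one population all the sets $J(W)$ coincide, which gives the following.

\begin{corollary}[One Population]\label{cor:one}
For any MPDAG and any targets $\mb I_1,\dots,\mb I_m$ in one population, the effect is identifiable if and only if no critical node lies in every target and every critical edge is cut.
\end{corollary}

With a single observational study, the effect is therefore identifiable exactly when there is no critical edge. This is a non-recursive form of the condition decided by \texttt{CIDM}. The setting of \citet[Theorem 7]{teh2026} is the case of Theorem~\ref{thm:main} in which each source population has an observational study and $u=0$. There (ii) forbids the listed arcs outright.

Assuming faithfulness would not weaken the condition in Corollary~\ref{cor:one}. In one population, the binary counterexamples in our proof keep equal data when their kernels are perturbed. A small perturbation makes both models faithful (Lemma~\ref{lem:dsep}) and keeps their effects apart.

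Because the criterion does not involve the data, it also solves the design problem.

\begin{corollary}[Cheapest Design]\label{cor:design}
Consider one population, with studies that include an observational one. Suppose each use of $W$ in a new target costs $c(W)\ge0$. The least total cost of new experiments that make the effect identifiable equals the minimum weight of a vertex cover of the critical edges not yet cut. An optimal design has at most two new experiments and can be found in polynomial time.
\end{corollary}

\begin{proof}
The condition on nodes already holds. The nodes used by a successful design must cover the uncut critical edges. Conversely, each such edge joins $\mb X$ to its complement, so for any cover $\mb C$ the targets $\mb C\cap\mb X$ and $\mb C\setminus\mb X$ cut them all. A minimum weight cover of a bipartite graph is found by a minimum cut computation.
\end{proof}

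By contrast, the analogous design problem for a known graph with latent variables is NP-hard \citep{akbari2022}.

\subsection{Examples}

\begin{example}[No Observational Data]
Let $\G$ have the edge $X-Z$, edges from $W$ into each of $X,Z,Y$, and the edges $X\to Y\gets Z$. Consider $f(y\mid do(x),z)$ in one population. \citet{laplante2025} show that observational data do not identify it. Here $\mb U=\{W,Y\}$, the critical nodes are $W,Y,Z$, and $X-Z$ is critical by (A2). Thus the targets $\emptyset$ and $\{X,Z\}$ fail. The targets $\{Z\}$ and $\{W,Y\}$ succeed, although neither is empty and neither contains $X$. Indeed, under both orientations of $X-Z$,
\[
f(y\mid do(x),z)\ \propto\ \int f(w\mid do(z))\,f(y\mid w,x,do(z))\,
\frac{f(x,z\mid do(w,y))}{f(x\mid w,do(z))}\dd w .
\]
\end{example}

\begin{example}[A Cut Edge That Cannot Be Oriented]\label{ex:orient}
Let $\G$ be the complete undirected graph on $A_1,A_2,B_1,B_2$. Take one population with targets $\emptyset$ and $\{A_1,A_2\}$, and let
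\[
f=f(a_1)\,f(b_1)\,f(a_2\mid a_1,b_1)\,f(b_2\mid a_1,b_1).
\]
Factorize $f$ along the order $(B_1,A_2,A_1,B_2)$ and along the order $(A_1,B_2,B_1,A_2)$. In both models the experiment has density $f(b_1)f(b_2\mid a_1,b_1)$, so the data agree. For generic factors, the kernel of $A_1$ depends on $B_1$ in the first model, and the kernel of $B_1$ depends on $A_1$ in the second. The cut edge $A_1-B_1$ is thus active in both, with opposite directions. Still, Corollary~\ref{cor:one} shows that every conditional effect of $\{B_1,B_2\}$ is identifiable.
\end{example}

\begin{example}[Two Populations]
Let $\G$ have the edges $X\to A$, $X\to B$ and $A-B$, and consider $f(a,b\mid do(x))$. Population 1 has labels $(0,1)$ at $(A,B)$, population 2 has labels $(2,0)$, and both supply observational data. The arcs $(A,B)$ and $(B,A)$ are critical, and $J(A)\ne J(B)$. So the effect becomes identifiable if we intervene on $A$ in both populations, but not if we do so in only one.
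\end{example}

\section{Identification Algorithm}\label{sec:alg}

Theorem~\ref{thm:main} says when the data determine the effect. We now compute it, by building one model that reproduces the data, from the sinks upward.

\subsection{The Algorithm}

Following \citet{dor1992}, call $R\in\mb S$ \emph{removable in} $\mb S$ if $\G_{\mb S}$ has no directed edge out of $R$, and every $W$ with $R-W$ in $\G_{\mb S}$ is adjacent to all other neighbors of $R$ in $\G_{\mb S}$.

Let $g_j^{\mb S}$ be the result of integrating the variables in $\mb V\setminus(\mb S\cup\mb I_j)$ out of $g_j$. If $\mb S$ is ancestral in the DAG of the model, then
\begin{equation}\label{eq:marg}
g_j^{\mb S}=\prod_{W\in\mb S\setminus\mb I_j}q_W^{\lambda_j(W)}.
\end{equation}
For a positive function $h$, let $\omega_R(h)=\|\log h(r,\cdot)-\log h(r',\cdot)\|$, where the supremum also ranges over the two values $r,r'$ of $R$. The \emph{defect} $\delta(R,\mb S)$ is the largest of the numbers
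\begin{align*}
&\omega_R(g_j^{\mb S}) &&\text{for } R\in\mb I_j,\\
&\omega_R(g_j^{\mb S}/g_k^{\mb S}) &&\text{for } R\notin\mb I_j\cup\mb I_k\text{ and }\lambda_j(R)=\lambda_k(R).
\end{align*}
The defect is a function of the data. By \eqref{eq:marg}, it is zero when $\mb S$ is ancestral and $R$ is a sink of $\D_{\mb S}$.

\begin{algo}[Conditional Identification from Experiments]\label{alg}
The input is $\G$, the sets $\mb X,\mb Y,\mb Z$, the targets and labels, and the data $g_1,\dots,g_m$.
\begin{enumerate}[nosep]
\item If condition (b) of Theorem~\ref{thm:main} fails, return \texttt{FAIL}. Otherwise set $\mb S=\mb V$.
\item While $\mb S\ne\emptyset$:
\begin{enumerate}[nosep]
\item Pick any $R$ that is removable in $\mb S$ and has $\delta(R,\mb S)=0$.
\item If some $j\in J(R)$ has $R\notin\mb I_j$, set $\hat q_R=g_j^{\mb S}/g_j^{\mb S\setminus\{R\}}$. Otherwise let $\hat q_R$ be any positive density of $R$ alone.
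\item Delete $R$ from $\mb S$.
\end{enumerate}
\item Return \eqref{eq:effect} with each $q^0_W$ replaced by $\hat q_W$.
\end{enumerate}
\end{algo}

\subsection{Soundness and Completeness}

\begin{theorem}[Soundness and Completeness]\label{thm:alg}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns \texttt{FAIL} exactly when the effect is not identifiable. Otherwise, given the data of any model, it returns the effect in that model after at most $|\mb V|^2$ evaluations of the defect.
\end{theorem}

\begin{proof}[Proof Sketch]
The node picked in step 2(a) need not be a sink of the true DAG. However, the reversals used for Theorem~\ref{thm:main} turn it into a sink without changing the data or the effect. So no choice ever has to be undone. See Appendix~\ref{app:alg}.
\end{proof}

\subsection{An Extension for Finite Samples}

Algorithm~\ref{alg} tests exact equalities between densities. Part (c) of Theorem~\ref{thm:main} shows that estimation need not rely on such tests.

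\begin{corollary}[Uniform Estimation]
Suppose that Assumption~\ref{ass} and condition (b) hold and that all state spaces are finite. Fix $\eta>0$, and consider the models whose kernels are bounded below by $\eta$. Given $n$ independent draws from each study at each value of its target, the effect can be estimated with error $O_P(n^{-1/2})$, uniformly over these models.
\end{corollary}

\begin{proof}
Let $\hat M$ be a model in this compact class whose data are closest to the empirical frequencies in maximum norm. Its data differ from those of the true model $M$ by at most twice the sampling error, which is uniformly $O_P(n^{-1/2})$. Every $g_j$ is at least $\eta^{|\mb V|}$, so $d(\hat M,M)$ has the same order. Now apply (c).
\end{proof}

\section{Limits of the Do Calculus}\label{sec:do}

For a known graph and fully recorded experiments in one population, the do calculus derives every identifiable conditional effect \citep{kivva2023}. One might hope for the same from the MPDAG calculus of \citet{laplante2025}. A derivation in that calculus yields one expression in the data, built from sums, products and quotients, that is valid in every model. For discrete variables such an expression is differentiable. The next result shows that this can be too much to ask. We write $\mb 1_{\mb S}\in\mathbb R^{\mb V}$ for the indicator vector of $\mb S$.

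\begin{theorem}[Existence of a Formula]\label{thm:formula}
Consider one population and binary variables. Let $\G$ be the complete undirected graph, and let $\mb X\cup\mb Y\cup\mb Z=\mb V$. There is a differentiable function of positive arrays $(g_1,\dots,g_m)$ that maps the data of every model to its effect if and only if $\mb 1_{\mb V\setminus\mb X}$ is a linear combination of $\mb 1_{\mb V\setminus\mb I_1},\dots,\mb 1_{\mb V\setminus\mb I_m}$.
\end{theorem}

\begin{proof}
If $\mb 1_{\mb V\setminus\mb X}=\sum_jc_j\mb 1_{\mb V\setminus\mb I_j}$, then $\prod_jg_j^{c_j}=\prod_{W\notin\mb X}q^0_W$. Normalizing over $\mb y$ gives the effect.

Conversely, let $\Phi$ be such a function. Code the variables as $\pm1$, and let $\chi$ be the product of all of them. For a node $W$ and $|t|<1$, take a model in which $W$ comes last, $q_W^0=(1+t\chi)/2$, and all other kernels equal $1/2$. Its data and its effect are
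\[
g_j=2^{-|\mb V\setminus\mb I_j|}\big(1+t\chi\,\mb 1_{\mb V\setminus\mb I_j}(W)\big),
\qquad
2^{-|\mb Y|}\big(1+t\chi\,\mb 1_{\mb V\setminus\mb X}(W)\big),
\]
where we used that $\chi$ sums to zero over $\mb y$. At $t=0$ the data are the same for every $W$. Consider the coordinate of $\Phi$ at which all variables equal $1$. Let $c_j$ be $2^{|\mb Y|}$ times its derivative at these data, in the direction $2^{-|\mb V\setminus\mb I_j|}\chi$ of the $j$th argument. Differentiating at $t=0$ gives $\mb 1_{\mb V\setminus\mb X}(W)=\sum_jc_j\mb 1_{\mb V\setminus\mb I_j}(W)$ for every $W$.
\end{proof}

\begin{example}[Identifiable without a Formula]\label{ex:noformula}
Let $\G$ be the complete undirected graph on $X,Y,Z_1,Z_2$, with targets $\emptyset$, $\{X,Z_1\}$ and $\{X,Z_2\}$. Every edge at $X$ is cut, so $f(y\mid do(x),z_1,z_2)$ is identifiable by Corollary~\ref{cor:one}. Each vector $a=\mb 1_{\mb V\setminus\mb I_j}$ satisfies $a(X)+a(Y)=a(Z_1)+a(Z_2)$, and $\mb 1_{\mb V\setminus\{X\}}$ does not. Hence no differentiable formula computes this effect.
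\end{example}

Identification by products of powers of experimental densities appears in \citet{bravo2023}. \citet{kivva2026} prove that the do calculus is incomplete when studies record different subsets of the variables, by ruling out rational formulas in a graph with a latent variable. Our argument is similar in spirit. In Example~\ref{ex:noformula}, however, every variable is recorded in every study, and the obstruction comes only from the unknown edge directions.

\section{Discussion}\label{sec:disc}

We have treated conditional effects in an MPDAG when the data come from arbitrary experiments. The paper provides
\begin{itemize}
\item a complete graphical criterion with a stability bound (Theorem~\ref{thm:main}), which also yields a cheapest design (Corollary~\ref{cor:design}),
\item a sound and complete algorithm (Theorem~\ref{thm:alg}), and
\item a proof that identifiable effects need not have a differentiable formula (Theorem~\ref{thm:formula}).
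\end{itemize}

Our results require positivity, no latent variables, and experiments run at all values of their targets. We do not know whether the factor $5^u$ can be made polynomial.

With several populations, Assumption~\ref{ass} cannot simply be dropped. Let $\G$ have the edges $X-Y$, $X-W$ and $Y\to W$, with values $\pm1$, and consider $f(y\mid do(x))$. Study 1 is observational with all labels $0$. Study 2 has target $\{Y\}$, label $1$ at $W$, and label $0$ elsewhere. The only critical node is $Y$ and the only critical arc is $(X,Y)$, so condition (b) holds. Take a first model with order $(Y,W,X)$ and kernels
\[
q^0_Y=\tfrac12,\qquad q^0_W=\tfrac{2+wy}{4},\qquad q^0_X=\tfrac{2+xw}{4},\qquad q^1_W=\tfrac12 .
\]
For a second model, factorize the same observational density along $(X,Y,W)$ and set $q^1_W=(2+xw)/4$. Both models have $g_2=(2+xw)/8$, but their effects are $1/2$ and $(4+xy)/8$. A complete criterion for unrestricted population differences remains open.

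\appendix

\section{Existing Results}

\begin{lemma}[\citealp{verma1990,chickering1995}]\label{lem:chick}
Two DAGs have the same d-separations if and only if they have the same adjacencies and unshielded colliders. Reversing a covered edge gives a DAG that is equivalent in this sense. Any two equivalent DAGs are joined by a sequence of covered edge reversals that reverses each edge on which they differ once, and no other edge.
\end{lemma}

In particular, reversing a covered edge that is undirected in $\G$ keeps a DAG in $[\G]$. The sequence joining two members of $[\G]$ also stays in $[\G]$.

\begin{lemma}[\citealp{lauritzen1990,meek1995b}]\label{lem:dsep}
In a DAG $\D$, the sets $\mb A$ and $\mb B$ are d-separated by $\mb C$ if and only if $\mb C$ separates them in the moral graph of $\D_{\An(\mb A\cup\mb B\cup\mb C,\D)}$. In that case they are independent given $\mb C$ under every density that factorizes along $\D$. For binary variables, almost every choice of kernels is faithful, meaning that it has no other conditional independences.
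\end{lemma}

\begin{lemma}[\citealp{dor1992}]\label{lem:dt}
Suppose a partially directed graph can be oriented to a DAG without creating new unshielded colliders. Then such an orientation can be found in polynomial time.
\end{lemma}

\section{MPDAG Results}

This appendix is purely graphical. The second lemma is related to the description of possible parent sets by \citet{fang2020}, but we prove it directly.

\begin{lemma}\label{lem:remove}
Let $\D\in[\G]$ and $\mb S\subseteq\mb V$.
\begin{enumerate}[label=(\roman*)]
\item Every sink of $\D_{\mb S}$ is removable in $\mb S$.
\item Suppose $\mb S$ is ancestral in $\D$ and $R$ is removable in $\mb S$. Let $T\in\mb S$ be a child of $R$ such that no parent of $T$ is a child of $R$. Then $R\to T$ is covered in $\D$ and undirected in $\G$. Reversing it gives a DAG in $[\G]$ in which $\mb S$ is ancestral.
\end{enumerate}
\end{lemma}

\begin{proof}
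(i) A sink $R$ has no outgoing edge in $\G_{\mb S}$. Suppose $R-W$ is in $\G_{\mb S}$ and another neighbor $W'\in\mb S$ of $R$ is not adjacent to $W$. Then $W\to R\gets W'$ is an unshielded collider of $\D$, and hence of $\G$, a contradiction.

(ii) The edge is undirected in $\G$ because $R$ is removable. All parents of $R$ and $T$ lie in $\mb S$. A parent of $R$ is adjacent to $T$ by removability, so it is a parent of $T$ by acyclicity. A parent $W\ne R$ of $T$ is adjacent to $R$, since otherwise $R\to T\gets W$ would be in $\G$. As $W$ is not a child of $R$, it is a parent of $R$. So the edge is covered, and the rest follows from Lemma~\ref{lem:chick}.
\end{proof}

The condition on $T$ holds when $T$ is the first child of $R$ in $\mb S$ in a topological order.

\begin{lemma}\label{lem:cover}
Let $A-B$ be undirected in $\G$, and put $\mb P=\Pa(A,\G)\cup\Pa(B,\G)$.
\begin{enumerate}[label=(\roman*)]
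\item Some $\D\in[\G]$ has $\Pa(A,\D)=\mb P$ and $\Pa(B,\D)=\mb P\cup\{A\}$.
\item If $W$ is a possible parent of both $A$ and $B$, then some $\D\in[\G]$ has $A\to B$ covered and contains $W\to A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\D^0\in[\G]$ so that $\mb S=\An(\{A,B\},\D^0)$ is as small as possible. The \emph{splice} of $\D\in[\G]$ orients the edges inside $\mb S$ as in $\D$, and all other edges as in $\D^0$. No edge enters $\mb S$ from outside. Hence the splice is acyclic, and each of its unshielded colliders belongs to $\D$ or to $\D^0$. It also contains the directed edges of $\G$, so it lies in $[\G]$. By minimality, every node of $\mb S$ is an ancestor of $A$ or $B$ in the splice. Therefore
\begin{equation}\label{eq:sinks}
\text{for every }\D\in[\G],\text{ every sink of }\D_{\mb S}\text{ is }A\text{ or }B.
\end{equation}
Taking $\D$ with $B\to A$ makes $A$ a sink, so $A$ is removable in $\mb S$.

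Now let $\D\in[\G]$ be any DAG in which $\mb S$ is ancestral and $A$ has a child in $\mb S$. By \eqref{eq:sinks}, $B$ is the only sink of $\D_{\mb S}$, so all nodes of $\mb S$ are ancestors of $B$. List the children of $A$ in $\mb S$ in topological order as $T_1,\dots,T_k=B$. By Lemma~\ref{lem:remove}(ii), the edges $A\to T_1,\dots,A\to T_k$ can be reversed in turn, each being covered when its turn comes. Hence
\begin{equation}\label{eq:chain}
\Pa(T_i,\D)=\Pa(A,\D)\cup\{A,T_1,\dots,T_{i-1}\},\qquad 1\le i\le k .
\end{equation}

We claim that $\G$ contains $T_i\to B$ for all $i<k$. If not, take the largest $i<k$ for which this fails. For $i<l<k$, the graph $\G$ contains $T_l\to B$. It cannot also contain $T_i\to T_l$, since the adjacent nodes $T_i$ and $B$ would then be oriented $T_i\to B$ throughout $[\G]$. So the edges $T_i\to T_{i+1},\dots,T_i\to T_k$ of $\D$ are all undirected in $\G$. By \eqref{eq:chain} they can be reversed in this order, each being covered when its turn comes. The result lies in $[\G]$ and contains $A\to B\to T_i$, which contradicts \eqref{eq:sinks}.

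Let $W\in\mb S\setminus\{B\}$ be adjacent to $A$. If $W\notin\Pa(A,\G)$, then some DAG in $[\G]$ contains $A\to W$. The claim, applied to its splice, gives $W\in\Pa(B,\G)$. In either case $W\in\mb P$.

Finally, take the splice of a DAG containing $A\to B$, and reverse $A\to T_1,\dots,A\to T_{k-1}$ as above. Then $A\to B$ is covered. The parents of $A$ lie in $\mb S\setminus\{B\}$, and hence in $\mb P$. They include $\mb P$ because the edge is covered.

(ii) If $W\in\mb P$, use (i). Otherwise all three edges among $W,A,B$ are undirected. Part (i) for the edge $W-A$ gives a DAG containing $W\to A$, $W\to B$ and $A\to B$. Part (i) for $W-B$ gives a DAG containing $W\to A$, $W\to B$ and $B\to A$. Join the first to the second as in Lemma~\ref{lem:chick}. Just before $A\to B$ is reversed, it is covered, and $W\to A$ is present.
\end{proof}

\section{Proofs for Section~\ref{sec:crit}: Identifiability Criterion}\label{app:crit}

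We fix three conventions, then prove Theorem~\ref{thm:main}. Four supporting lemmas follow.

\textbf{An Empty Study.}
We may assume that every $J(W)$ is nonempty. To arrange this, add a study with target $\mb V$ that has label $0$ where $J(W)$ was empty and a new label elsewhere. Its density is the constant $1$, it cuts no edge, and it shares no label with another study. So Assumption~\ref{ass}, the statements (a)--(c), and all defects are unaffected.

\textbf{Relevance.}
A node $B$ is \emph{relevant} in $\D\in[\G]$ if $B\in\mb U\cap\An(\mb Y\cup\mb Z,\D_{\mb V\setminus\mb X})$, or if $B\in\mb Z$ and $B$ has a parent in $\mb U$ in $\D$.

\textbf{Reversals.}
Let $R\to T$ be covered in the DAG of a model $M$ and undirected in $\G$. By Assumption~\ref{ass}, the labels at $R$ and the labels at $T$ partition the studies into the same \emph{groups}. Each group $\Gamma$ has its own pair of kernels $q_R^\Gamma,q_T^\Gamma$, and both $J(R)$ and $J(T)$ are groups. A group cuts the edge if one of its studies does. The \emph{reversal} of $M$ is the model with the edge $T\to R$ and, for each group, the kernels
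\[
\bar q_T^\Gamma=\int q_R^\Gamma q_T^\Gamma\dd r,\qquad
\bar q_R^\Gamma=q_R^\Gamma q_T^\Gamma/\bar q_T^\Gamma .
\]
The product of the two kernels is unchanged. If $q_T^\Gamma$ ignores $r$, then each kernel is unchanged. By \eqref{eq:data}, it follows that
\begin{equation}\label{eq:rev}
\text{the reversal preserves the data if }q_T^\Gamma\text{ ignores }r\text{ for each }\Gamma\text{ that cuts the edge.}
\end{equation}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (c) implies (a). The running time follows from Lemma~\ref{lem:critical}.

\medskip\noindent\textbf{(a) implies (b).}
It suffices to give counterexamples with binary variables. Indeed, split each state space into two cells of positive measure, and fix a positive density on each cell. A binary model then defines a general one, which draws the cell of each node given the cells of its parents and then draws a value within that cell. This multiplies the data and the effect by fixed positive factors, so equalities and inequalities between models carry over.

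Suppose (i) fails at a critical node $B$. Then $q_B^0$ occurs in no $g_j$. By Lemma~\ref{lem:critical}, $B$ is relevant in some $\D\in[\G]$. By Lemma~\ref{lem:relevant}, there are two models on $\D$ that differ only in $q_B^0$ and have different effects. Their data agree.

Suppose (ii) fails at a critical arc $(A,B)$, so the group $\Gamma=J(B)$ does not cut the edge. By Lemma~\ref{lem:critical}, some $\D\in[\G]$ has $A\to B$ covered and $B$ relevant. By Lemma~\ref{lem:relevant}, we can fix the kernels $q_W^0$, $W\notin\mb X\cup\{B\}$, so that the effect $\Psi(k)$ is a nonconstant function of $k=q_B^0$. In every group other than $\Gamma$, let the kernel of $B$ ignore $a$. Let $q_A^\Gamma$ ignore its parents and put mass $\alpha\in(0,1)$ on $a=1$. This last kernel does not enter the effect, because $A\in\mb X$ or $J(A)\ne\Gamma$.

By \eqref{eq:rev}, the reversal of this model has the same data. The kernel $q_A^0$ is either absent from the effect or unchanged by the reversal. So the reversal has effect
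\[
\Psi\big(\alpha k^{[1]}+(1-\alpha)k^{[0]}\big),
\]
where $k^{[a]}$ is $k$ with its argument for $A$ frozen at $a$. If the effect were identifiable, this would equal $\Psi(k)$ for all $k$ and $\alpha$. By continuity, $\Psi(k)=\Psi(k^{[0]})=\Psi(k^{[1]})$ for all $k$. Given any two kernels $k$ and $l$, let $h$ be the kernel with $h^{[0]}=k^{[0]}$ and $h^{[1]}=l^{[1]}$. Then $\Psi(k)=\Psi(h)=\Psi(l)$, which contradicts that $\Psi$ is nonconstant.

\medskip\noindent\textbf{(b) implies (c).}
Let $\varepsilon=d(M,M^*)$, which we may assume is finite. Fix a topological order of the DAG $\D^*$ of $M^*$. We modify $M$ step by step until its DAG is $\D^*$.

Let $N$ be the current model, with DAG $\D\ne\D^*$, and put $\rho=d(N,M^*)$. Let $R$ be the last node in the order that has, in $\D$, a child earlier in the order. Let $\mb S$ consist of $R$ and all earlier nodes. Then $\mb S$ is ancestral in both $\D$ and $\D^*$, and $R$ is a sink of $\D^*_{\mb S}$. So $R$ is removable in $\mb S$ by Lemma~\ref{lem:remove}(i), and its defect under $M^*$ is zero. Integration preserves bounds on ratios, so each $\log g_j^{\mb S}$ differs by at most $\rho$ between $N$ and $M^*$. Hence the defect of $R$ under $N$ is at most $4\rho$.

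Lemma~\ref{lem:step} now gives a model $N'$ in which an edge $R\to T$ with $T\in\mb S$ has been reversed. This edge now agrees with $\D^*$. If no study cuts it, the data and the effect are unchanged. Otherwise $d(N',M^*)\le5\rho$ and $e(N,N')\le8\rho$.

Each edge is reversed at most once, so at most $u$ steps involve a cut edge. We end with a model $\tilde M$ on $\D^*$ such that
\[
d(\tilde M,M^*)\le5^u\varepsilon,\qquad
e(M,\tilde M)\le8\varepsilon\sum_{i=0}^{u-1}5^i\le2\cdot5^u\varepsilon .
\]

It remains to compare two models on the same DAG. Suppose $q_W^0$ occurs in some $g_j$. Apply Lemma~\ref{lem:cancel} to the factors of $g_j$ in topological order, and subtract two consecutive partial sums. This shows that $\log q_W^0$ differs by at most $2\cdot5^u\varepsilon$ between $\tilde M$ and $M^*$. Suppose instead that $q_W^0$ occurs in no $g_j$. By (i), $W$ is in $\mb X$ or is not critical. By Lemmas~\ref{lem:relevant} and~\ref{lem:critical}, we can then give this kernel its value in $M^*$ without changing the effect of $\tilde M$.

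After these replacements, the logarithms of the numerator and of the denominator of \eqref{eq:effect} each differ by at most $2|\mb V|5^u\varepsilon$ between the two models. Thus $e(\tilde M,M^*)\le4|\mb V|5^u\varepsilon$, and (c) follows.
\end{proof}

\subsection{Supporting Results}

\begin{lemma}\label{lem:relevant}
Let $\D\in[\G]$ and $B\notin\mb X$. If $B$ is not relevant in $\D$, then the effect of a model on $\D$ does not depend on $q_B^0$. If $B$ is relevant and the variables are binary, then the other kernels can be chosen so that the effect is a nonconstant function of $q_B^0$.
\end{lemma}

\begin{proof}
Let $\HH=\D_{\mb V\setminus\mb X}$, and form $\HH^+$ by adding a new node $F$ and the edge $F\to B$. We first show that $F$ is d-connected to $\mb Y$ given $\mb Z$ in $\HH^+$ exactly when $B$ is relevant. Put $\mb K=\An(\mb Y\cup\mb Z,\HH)$.

If $B\notin\mb K$, then $B$ is not relevant, and $F$ is isolated in the moral graph of $\HH^+_{\mb K\cup\{F\}}$. If $B\in\mb K$, that moral graph is the moral graph of $\HH_{\mb K}$ with $F$ joined to $B$ and to its parents in $\HH$. By Lemma~\ref{lem:dsep}, a node of $\mb K\setminus\mb Z$ is in $\mb U$ exactly when the moral graph of $\HH_{\mb K}$ joins it to $\mb Y$ by a path avoiding $\mb Z$. So $F$ is d-connected to $\mb Y$ exactly when $B$ or a parent of $B$ is in $\mb U$. When $B\notin\mb Z$, a parent in $\mb U$ forces $B\in\mb U$. This proves the claim.

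For fixed $\mb x$, the effect is the density of $\mb Y$ given $\mb Z$ under a density that factorizes along $\HH$. Let a fair coin $F$ choose between two kernels for $B$. If $B$ is not relevant, then $\mb Y$ and $F$ are independent given $\mb Z$, so the two kernels give the same effect. If $B$ is relevant, take positive faithful binary kernels on $\HH^+$. They are kernels in $\D$ that ignore the parents in $\mb X$, and the kernels of $B$ at $F=0$ and $F=1$ give different effects.
\end{proof}

\begin{lemma}\label{lem:critical}
A node is critical if and only if it is relevant in some $\D\in[\G]$. An arc $(A,B)$ is critical if and only if some $\D\in[\G]$ has $A\to B$ covered and $B$ relevant. All critical nodes and arcs can be found in polynomial time.
\end{lemma}

\begin{proof}
A directed path of $\D$ is possibly causal in $\G$, and a parent in $\D$ is a possible parent in $\G$. If $A\to B$ is covered, every other parent of $B$ is a parent of $A$. These facts give both ``if'' statements.

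For the converses, note first that a node of $\mb Y$ is relevant in every DAG. Suppose next that $B\in\mb U\setminus\mb Y$ has a possibly causal path to $\mb Y\cup\mb Z$ that avoids $\mb X$. Let $\langle B=P_0,P_1,\dots,P_k\rangle$ be a shortest subsequence of it that is still a path with the same endpoints. This path is possibly causal, and $P_{i-1}$ is never adjacent to $P_{i+1}$. It has no collider in any $\D\in[\G]$, since such a collider would be unshielded and would appear in $\G$. Therefore
\begin{equation}\label{eq:first}
B\text{ is relevant in every }\D\in[\G]\text{ that contains }B\to P_1 .
\end{equation}

Under (N1), such a DAG exists because $\G$ does not contain $B\gets P_1$. Under (N2), choose a DAG in which the given possible parent is a parent of $B$.

Under (A1), take any $\D$ as in Lemma~\ref{lem:cover}(i). If $B\in\mb Y$ we are done. Otherwise apply \eqref{eq:first} to the part of the path that starts at $B$. The whole path from $A$ is possibly causal, so $P_1\notin\Pa(A,\G)\cup\Pa(B,\G)\cup\{A\}$. Hence $\D$ contains $B\to P_1$. Under (A2), use Lemma~\ref{lem:cover}(i) if $A\in\mb U$, and Lemma~\ref{lem:cover}(ii) otherwise.

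For the running time, compute $\mb U$ by d-separation in one member of $[\G]$. Conditions (N2) and (A2) are then local. By \eqref{eq:first}, we can decide (N1) by testing relevance in one DAG containing $B\to W$, for each $W$ of which $B$ is a possible parent. We can decide (A1) by testing relevance in one DAG as in Lemma~\ref{lem:cover}(i). Each of these DAGs is found by adding the prescribed orientations to $\G$ and applying Lemma~\ref{lem:dt}. The prescribed orientations occur together in a member of $[\G]$, so they create no new unshielded collider, and the output lies in $[\G]$.
\end{proof}

\begin{lemma}[No Cancellation]\label{lem:cancel}
For $i=1,\dots,l$, let $k_i$ and $k_i'$ be positive densities in a variable $w_i$. They may depend on other variables, but not on $w_{i+1},\dots,w_l$. Let $c_i\in\{-1,1\}$, and put
\[
H_i=\sum_{s\le i}c_s\log(k_s/k_s').
\]
If $\|H_l\|\le\delta$, then $\|H_i\|\le\delta$ for all $i$.
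\end{lemma}

\begin{proof}
By Fubini's theorem, for almost all values of the variables other than $w_l$, the bound $|H_l|\le\delta$ holds for almost all $w_l$. Fix such values. Both $k_l$ and $k_l'$ integrate to one. Hence $H_l-H_{l-1}=c_l\log(k_l/k_l')$ is nonnegative on a set of values of $w_l$ of positive measure, and it is nonpositive on another such set. Since $H_{l-1}$ does not involve $w_l$, the first set gives $H_{l-1}\le\delta$ and the second gives $H_{l-1}\ge-\delta$. Now use downward induction.
\end{proof}

\begin{lemma}[One Reversal]\label{lem:step}
Let Assumption~\ref{ass} and condition (b) hold, and let $M$ be a model with DAG $\D$. Suppose that $\mb S$ is ancestral in $\D$, that $R$ is removable in $\mb S$ and has a child in $\mb S$, and that $\delta=\delta(R,\mb S)$ is finite. Then there are a child $T\in\mb S$ of $R$ and a model $M'$ with the following properties.
\begin{enumerate}[label=(\roman*)]
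\item The DAG of $M'$ is $\D$ with $R\to T$ reversed, and only kernels of $R$ and $T$ change.
\item We have $d(M,M')\le\delta$ and $e(M,M')\le2\delta$. If no study cuts the edge, both distances are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the first child of $R$ in $\mb S$ in a topological order of $\D$. By Lemma~\ref{lem:remove}(ii), the edge $R\to T$ is covered in $\D$ and undirected in $\G$. Let $\D'$ be the DAG with this edge reversed.

\medskip\noindent\textbf{Step 1: making the kernels of $T$ ignore $R$.}
Consider each group $\Gamma$ that cuts the edge.

Suppose all studies in $\Gamma$ intervene on $T$. Replace $q_T^\Gamma$ by a density that ignores its parents. The data do not change. The effect could change only if $\Gamma=J(T)$ and $T\notin\mb X$. In that case $T$ is not critical, by (b)(i), so the effect is unchanged by Lemmas~\ref{lem:relevant} and~\ref{lem:critical}.

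Suppose instead that some study in $\Gamma$ does not intervene on $T$. If some $j\in\Gamma$ has $R\in\mb I_j$ and $T\notin\mb I_j$, put $h=g_j^{\mb S}$. If there is no such study, choose $k\in\Gamma$ that cuts the edge, so that $T\in\mb I_k$ and $R\notin\mb I_k$. Also choose $j\in\Gamma$ with $T\notin\mb I_j$. Then $R\notin\mb I_j$, and we put $h=g_j^{\mb S}/g_k^{\mb S}$. In both cases $h$ is formed from the data of the original model $M$, and $\omega_R(h)\le\delta$.

Expand $h$ by \eqref{eq:marg}. The kernel of $R$ is absent or cancels, so only kernels of children $W\in\mb S$ of $R$ can involve $r$. For each such child, $R-W$ is undirected in $\G$ because $R$ is removable. By Assumption~\ref{ass}, all studies in $\Gamma$ therefore share one kernel $q_W$. Hence
\[
\log h(r,\cdot)-\log h(r',\cdot)=\sum_W c_W\log\frac{q_W(w\mid r,\cdot)}{q_W(w\mid r',\cdot)},
\qquad c_W\in\{-1,0,1\},\quad c_T=1 .
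\]
List the terms with $c_W\ne0$ in topological order, so that $T$ comes first. Lemma~\ref{lem:cancel} with $i=1$ gives $\omega_R(q_T^\Gamma)\le\delta$. Replace $q_T^\Gamma$ by its average over $r$ with respect to a fixed positive probability density. The new kernel ignores $r$, and its logarithm is within $\delta$ of the old one.

Each $g_j$ contains at most one kernel of $T$, and so do the numerator and the denominator of \eqref{eq:effect}. Thus Step 1 moves the data by at most $\delta$ and the effect by at most $2\delta$. It does nothing if no study cuts the edge.

\medskip\noindent\textbf{Step 2: reversing the edge.}
Let $M'$ be the reversal of the model from Step 1. By \eqref{eq:rev}, this preserves the data. We show that it also preserves the effect. If $R,T\notin\mb X$ and $J(R)=J(T)$, then the product $q_R^0q_T^0$ is unchanged, and we are done. Otherwise we change the two kernels one at a time.

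First replace $q_T^0$ by $\bar q_T^0$, which is also a kernel in $\D$. If $T\in\mb X$, it does not enter the effect. If $J(T)$ cuts the edge, it equals $q_T^0$ by Step 1. In the remaining case, we have $R\in\mb X$ or $J(R)\ne J(T)$, so (b)(ii) shows that $(R,T)$ is not critical. Since $R\to T$ is covered in $\D$, Lemma~\ref{lem:critical} shows that $T$ is not relevant in $\D$. The effect is then unchanged by Lemma~\ref{lem:relevant}.

Now $\bar q_T^0$ ignores $r$ and $q_R^0$ ignores $t$, so the current kernels with label $0$ are kernels in $\D'$. In that DAG, $T\to R$ is covered. Replace $q_R^0$ by $\bar q_R^0$. If $R\in\mb X$, it does not enter the effect. If $J(R)$ cuts the edge, it equals $q_R^0$ by Step 1. Otherwise $(T,R)$ is not critical by (b)(ii), so $R$ is not relevant in $\D'$. Again the effect is unchanged.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}: Identification Algorithm}\label{app:alg}

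\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The statement about \texttt{FAIL} is Theorem~\ref{thm:main}, so assume (b). We maintain a model $M$, with DAG $\D$, that has three properties.
\begin{itemize}[nosep]
\item It has the given data and the true effect.
\item The set $\mb S$ is ancestral in $\D$.
\item For each $W\notin\mb S$ such that $q_W^0$ occurs in the data, $q_W^0=\hat q_W$.
\end{itemize}
The true model has these properties when $\mb S=\mb V$.

Any sink of $\D_{\mb S}$ is removable in $\mb S$ and has defect zero, so step 2(a) can always be carried out. Let $R$ be the node picked. While $R$ has a child in $\mb S$, apply Lemma~\ref{lem:step} with $\delta=0$. Each application preserves the data, and hence the defect. It also preserves the three properties, and it reduces the number of children of $R$ in $\mb S$ by one. Eventually $R$ is a sink of $\D_{\mb S}$. Then $\mb S\setminus\{R\}$ is ancestral, and \eqref{eq:marg} gives $g_j^{\mb S}/g_j^{\mb S\setminus\{R\}}=q_R^0$ for each $j\in J(R)$ with $R\notin\mb I_j$. So the three properties hold after $R$ is deleted.

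When $\mb S$ is empty, $\hat q_W$ can differ from $q_W^0$ only if $q_W^0$ is absent from the data. By (b)(i), such a node is in $\mb X$ or is not critical. By Lemmas~\ref{lem:relevant} and~\ref{lem:critical}, replacing its kernel does not change the effect. The output is therefore the true effect. There are $|\mb V|$ rounds, each with at most $|\mb V|$ evaluations of the defect.
\end{proof}

\end{document}
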